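# Small ε-Parsimonious Sets Do Not Make POMDPs Tractable: A Nearly Exponential Precision Threshold under Subexponential LWE

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact value iteration solves a POMDP with a fixed number of observations in time polynomial in the size of its parsimonious sets, the minimal sets of vectors that represent its value functions. Error-bounded methods keep ε-parsimonious sets, which can be far smaller, and one would like the same guarantee for them. We show that, under a standard lattice assumption, it fails unless ε is almost exponentially small in the horizon $T$. Assume that Learning with Errors in dimension $n$ is hard for time $2^{n^\theta}$, for some $\theta>1/2$. Then for every $c>0$, no polynomial-time algorithm can tell optimal value $0$ from optimal value at least $1/10$, even for stationary POMDPs with one observation in which every value function is within $2^{-T^{1-c}}$ of the maximum of $T^2$ policy vectors. The exponent is nearly tight. For a fixed number of observations, we give a randomized algorithm that meets any error bound $\Delta$ in expected time polynomial in the input size, $T$, and the size of the smallest $\Delta2^{-T}$-parsimonious sets.

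## 1 Introduction

Optimal planning in partially observable Markov decision problems (POMDPs) is intractable in the worst case [Papadimitriou and Tsitsiklis, 1987]. A planner cannot be fast on every model, but we can ask that it be fast whenever the answer is small.

Earlier work has followed two lines. (1) Exact algorithms are *output-sensitive*. With a fixed number of observations, the witness algorithm and incremental pruning run in time polynomial in the size of the parsimonious sets of the successive value functions [Littman *et al.*, 1995; Cassandra *et al.*, 1997]. However, these sets are often enormous. (2) Error-bounded algorithms discard vectors that contribute little. Expected Value Approximation (EVA) [Varakantham *et al.*, 2007] prunes with tolerance $\epsilon$ and loses at most $2\epsilon|\Omega|T$ over $T$ steps, where $\Omega$ is the set of observations. Its authors single out the efficient computation of $\epsilon$-parsimonious sets as the central problem. They use a greedy heuristic, with no guarantee on size or time.

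Can one algorithm have both guarantees? Let $k(\epsilon)$ be the number of vectors needed to approximate each of the true value functions $V_1,\dots,V_T$ within $\epsilon$. EVA's bound suggests that an error bound $\Delta$ should be attainable in time polynomial in $k(\Delta/(2|\Omega|T))$, or at least in $k(\Delta/\mathrm{poly})$. Such an algorithm would make every POMDP with compact approximate value functions tractable.

We present two results that nearly determine the precision required.

(a) For fixed $|\Omega|$, expected time polynomial in the input size, $T$ and $k(\Delta\,2^{-T})$ is achievable (Theorem 1).

(b) If Learning with Errors (LWE) is hard for time $2^{n^\theta}$ with $\theta>1/2$, then time polynomial in the input size, $T$, $1/\Delta$ and $k(\Delta\,2^{-T^{1-c}})$ is not achievable for any $c>0$. This holds even when $|\Omega|=1$ (Theorem 2 and Corollary 1).

The main result is (b). It applies to all algorithms, whether or not they prune vectors. The hard POMDPs are stationary, and the hardness extends to the discounted infinite horizon with discount $1-1/T$. They are also extremely close to easy POMDPs: changing the rewards of one action by at most $2^{-T^{1-c}}$ gives a model that exact value iteration solves in polynomial time.

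The proof rests on that small change, which we call a *hint*. Bellman backups never enlarge a perturbation, so the hint barely affects any value. It can, however, decide which vectors are dominated. We arrange that, given the hint, dynamic programming completes a hard search while keeping few vectors. The search writes a secret into the value function at a slightly larger scale than that of the hint. This secret is the hint for the next search, and the scale grows geometrically until it is constant.

## 2 Background: POMDPs

A POMDP has states $S$, actions $A$, observations $\Omega$, rational transition, observation and reward tables, and a discount $\gamma\in(0,1]$. Each deterministic $t$-step policy has a vector $\alpha\in\mathbb R^S$ of expected total rewards. Let $\Gamma_t$ be the set of these vectors, with $\Gamma_0=\{0\}$. For a set $\mathcal U$ of vectors and a belief $b$, write $\mathcal U(b)=\max_{\alpha\in\mathcal U}b\cdot\alpha$. The optimal value function is $V_t(b)=\Gamma_t(b)$. For $\gamma<1$ we also allow $t=\infty$. Inequalities between vectors are coordinatewise, and $[\,\cdot\,]$ is the indicator of a statement.

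**Parsimonious sets:** A set $\mathcal V\subseteq\Gamma_t$ is *$\epsilon$-parsimonious* for $V_t$ if $\mathcal V(b)\ge V_t(b)-\epsilon$ for all beliefs $b$. We write $k(\epsilon)$ for the least $k$ such that each of $V_1,\dots,V_T$ has such a set of size at most $k$. The minimax theorem and the existence of basic solutions of linear programs give the following fact.

> (∗) If $\mathcal U$ is finite and $b\cdot\alpha\le\mathcal U(b)$ for all $b$, then $\alpha$ is at most a convex combination of $|S|+1$ or fewer members of $\mathcal U$.

So requiring $\mathcal V$ to lie inside the exact parsimonious set, as EVA does, changes $k(\epsilon)$ by a factor of at most $|S|+1$.

**Blind POMDPs and programs:** A POMDP is *blind* if $|\Omega|=1$. Its policies are action sequences, and $\Gamma_t=\{r_a+\gamma P_a\alpha: a\in A,\ \alpha\in\Gamma_{t-1}\}$. We let rows of $P_a$ sum to less than one. The missing probability goes to an implicit absorbing *sink* with reward zero.

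We first build a time-dependent version. A *program* over a set $S$ of *registers* is a sequence of stages. Each stage has a nonempty finite set of actions. An action is a map $\alpha\mapsto r+P\alpha$, where $r\in[-1,1]^S$ and $P$ is nonnegative with row sums at most one. Registers not mentioned by an action are unchanged. On *input* $u$ we set $\Gamma_0=\{u\}$, and $\Gamma_i$ consists of the images of $\Gamma_{i-1}$ under the actions of stage $i$. Thus a program is a blind POMDP with terminal reward $u$, listed in the order of dynamic programming.

A *frontier* of stage $i$ is a subset of $\Gamma_i$ such that each vector in $\Gamma_i$ is at most one of its members. Actions are monotone, so to verify a frontier it suffices to examine the images of a frontier of the previous stage.

When a single vector forms a frontier, we call its entries the contents of the registers. A stage whose actions all alter only one register is an *assignment*. It keeps a one-vector frontier and stores the largest value offered. A register holds a bit $x$ *at height* $h$ if its content is $hx$.

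**Learning with Errors:** We use the following form of the assumption of [Regev, 2009].

**Assumption (subexponential LWE).** *There are a constant $\theta>1/2$, efficiently computable primes $q\le\mathrm{poly}(n)$ and integers $1\le B\le q/n^2$, and efficiently samplable distributions $\chi$ on the integers in $[-B,B]$, with the following property. Let $m$ be any polynomial in $n$, let $M\in\mathbb Z_q^{m\times n}$ and $s\in\mathbb Z_q^n$ be uniform, and let $e\sim\chi^m$. Every randomized algorithm running in time $2^{n^\theta}$ distinguishes $(M,Ms+e)$ from uniform with advantage at most $2^{-n^\theta}$, for all large $n$.*

A usual choice is $q\approx n^3$ with a truncated discrete Gaussian of width about $\sqrt n$. The best known attacks on it take time $2^{\Omega(n)}$.

## 3 Reweighted Pruning (RP)

The upper bound shows where exponential precision comes from. Once pruning has lost $e$, the computed value function is known to be simple only at scale $e$, so the next pruning step may lose another $e$.

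We keep EVA's linear program but replace its greedy selection by the reweighting method of [Clarkson, 1993]. In Algorithm 1, $C_0$ is a large absolute constant and $H_b=\{\alpha\in\mathcal U: b\cdot\alpha\ge\mathcal U(b)-\tau\}$.

**Algorithm 1** RP($\mathcal U,\tau$)

1. For $g=1,2,4,\dots$, give each vector in $\mathcal U$ weight one. Repeat steps 2–4 until more than $6g\ln|\mathcal U|$ doublings have occurred for this $g$.
2. Draw a set $\mathcal W$ of $\lceil C_0|S|g\log_2(2g)\rceil$ independent samples from $\mathcal U$, in proportion to weight.
3. With one linear program per vector of $\mathcal U$, look for a belief $b$ with $\mathcal U(b)>\mathcal W(b)+\tau$. If there is none, return $\mathcal W$.
4. If $H_b$ has at most a $1/(2g)$ fraction of the total weight, double the weights in $H_b$.

**Proposition 1** *Suppose that some set $\mathcal K$ of $k$ vectors, not necessarily in $\mathcal U$, satisfies $\mathcal K(b)\le\mathcal U(b)\le\mathcal K(b)+\tau$ for all $b$. Then RP returns $O(k|S|^2\log(2k|S|))$ vectors $\mathcal W\subseteq\mathcal U$ with $\mathcal W(b)\ge\mathcal U(b)-\tau$ for all $b$. Its expected time is polynomial in $k$ and the input size.*

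**Proof.** By (∗), some $\mathcal W^*\subseteq\mathcal U$ of size at most $g^*=k(|S|+1)$ satisfies $\mathcal W^*(b)\ge\mathcal K(b)$ for all $b$. Hence $\mathcal W^*$ meets every $H_b$.

The sets $H_b$ are cut out by halfspaces, so they have VC dimension at most $|S|+1$. By the $\epsilon$-net theorem [Blumer *et al.*, 1989], with probability at least $1/2$ the sample meets every $H_b$ of relative weight above $1/(2g)$. The set $H_b$ found in step 3 misses $\mathcal W$. So each pass returns or doubles with probability at least $1/2$.

Let $g\ge g^*$. After $j$ doublings the total weight is at most $|\mathcal U|e^{j/(2g)}$, while some member of $\mathcal W^*$ has weight at least $2^{j/g}$. Thus $j\le6g\ln|\mathcal U|$, and RP returns with $g<2g^*$. ■

**Theorem 1** *Fix $|\Omega|$. There is a randomized algorithm that, given a POMDP, $T$ and $\Delta>0$, always returns a $T$-step policy graph whose value is within $\Delta$ of optimal at every belief. Its expected time is polynomial in the input size, $T$ and $k(\Delta2^{-T})$.*

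**Proof.** Let $\epsilon=\Delta2^{-T}$, $e_t=(2^t-1)\epsilon$ and $\mathcal W_0=\{0\}$. Let $\mathcal U_t$ be the full backup of $\mathcal W_{t-1}$, which has at most $|A||\mathcal W_{t-1}|^{|\Omega|}$ vectors. Put $\mathcal W_t=\mathrm{RP}(\mathcal U_t,e_{t-1}+\epsilon)$.

Assume inductively that $\mathcal W_{t-1}\ge V_{t-1}-e_{t-1}$ as functions of the belief. Then $V_t-e_{t-1}\le\mathcal U_t\le V_t$. Take a smallest $\epsilon$-parsimonious set for $V_t$, and subtract $e_{t-1}$ from all entries to get $\mathcal K$. Then $\mathcal K\le\mathcal U_t\le\mathcal K+e_{t-1}+\epsilon$, so Proposition 1 applies with $k\le k(\epsilon)$. Moreover $\mathcal W_t\ge V_t-2e_{t-1}-\epsilon=V_t-e_t$. All vectors are exact policy values, so their bit lengths are polynomial. ■

## 4 Height Amplification (HA)

We now show how a program can increase the height of stored information while keeping its frontiers small. There are two parts. The first evaluates any circuit with a tiny loss of height. The second gains more than that loss, provided that it is given suitable advice.

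### 4.1 Computing with Little Loss

The obvious way to compute the AND of two stored bits is to average them and apply a threshold, which halves the height. Redundancy avoids this loss.

Let $p>2d$ be a prime and $\mathbb F=\mathbb F_p$. Pad a bit string $x$ with zeros to length $2^d$, and identify its positions with $\{0,1\}^d\subseteq\mathbb F^d$. Its multilinear extension is $\tilde x(z)=\sum_t x_t\phi_t(z)$, where $\phi_t$ is the multilinear polynomial that equals $1$ at position $t$ and $0$ at the other positions. A *table of $x$ at height $h$* consists of registers $(z,\sigma)\in\mathbb F^d\times\mathbb F$ that hold $[\tilde x(z)=\sigma]$ at height $h$. Put $\eta=2d/p$.

**Proposition 2** *Let $f$ be computed by a circuit with $\nu$ inputs and $G$ NAND gates, where $\nu+G\le2^d$, and let $0<h\le1$. There is a program that, given a table of any $x\in\{0,1\}^\nu$ at height $h$, leaves the table intact and writes $f(x)$ at height $(1-\eta)^Gh$ in its last stage. It consists of $Gp^{d+1}+1$ assignments with at most $p^{2d+1}+1$ actions each, and it uses two scratch tables.*

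**Proof.** We append the gate values to $x$ one at a time, alternating between the scratch tables. Let $x$ and $h$ now denote the current string and height. Suppose that the next gate reads positions $z_1,z_2$ and fills position $t$. The new extension is
$$\tilde x'(z)=\tilde x(z)+\phi_t(z)\bigl(1-\tilde x(z_1)\tilde x(z_2)\bigr).$$

Fix $(z,\sigma)$. Take a curve $\zeta:\mathbb F\to\mathbb F^d$ of degree at most two with $\zeta(0)=z$, $\zeta(1)=z_1$ and $\zeta(2)=z_2$. The assignment to the new register $(z,\sigma)$ has one action that writes $0$. It also has an action for each univariate polynomial $\psi$ of degree at most $2d$ with $\psi(0)+\phi_t(z)(1-\psi(1)\psi(2))=\sigma$. This action writes
$$-\eta h+\frac1p\sum_{\omega\in\mathbb F}\alpha\bigl(\zeta(\omega),\psi(\omega)\bigr),$$
where the registers on the right belong to the current table.

The polynomial $\tilde x\circ\zeta$ has degree at most $2d$. If $\psi=\tilde x\circ\zeta$, the action writes $(1-\eta)h$. Otherwise the two polynomials agree at no more than $2d$ points, and the action writes at most $0$. Finally, $\tilde x\circ\zeta$ is among the offered polynomials exactly when $\tilde x'(z)=\sigma$. So we obtain a table of $x'$ at height exactly $(1-\eta)h$.

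After the last gate, copy the register (output position, $1$). ■

### 4.2 Gaining Height

A *constraint system* has a set $\mathcal X$ of variables with finite domains, and $J$ constraints. Each constraint has a scope and a set of allowed valuations of that scope.

A *chain refutation* of length $R$ and width $K$ is a sequence of *lines* $(U_r,I_r)$, $0\le r\le R$. Here $U_r\subseteq\mathcal X$ has at most $K$ valuations, and $I_r$ is a set of them. We require:

1. $U_0=\emptyset$, $I_0$ contains the empty valuation, and $I_R=\emptyset$.
2. Each line $r\ge1$ names a constraint, and $U_r$ lies in the union of $U_{r-1}$ and the scope of that constraint.
3. If $\rho\in I_{r-1}$ and a valuation $\tau$ allowed by that constraint agree on their common variables, then the restriction of $\rho\cup\tau$ to $U_r$ is in $I_r$.

Repeating a line is always legal, so refutations can be padded.

The amplifier depends on the system and on $R$, $K$ and a height $h\le1$, but not on any solution or refutation. It makes $R$ rounds through the constraints in a fixed order, with one stage per constraint. Put $L=RJ$ and $\delta=1/(L|\mathcal X|)$.

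Its *working registers* are a register $\dagger$ and the pairs $(v,\sigma)$, where $v\in\mathcal X$ and $\sigma$ is a value of $v$ or the symbol $\bot$. A valuation $\tau$ *catches* $(v,\sigma)$ if $v$ is in its scope and $\sigma\notin\{\bot,\tau(v)\}$. The map $\pi_\tau$ sends caught registers to $\dagger$, sends the other $(v,\sigma)$ with $v$ in the scope to $(v,\tau(v))$, and fixes everything else. In POMDP terms, the hidden state watches one variable and penalizes the agent for changing its value.

The amplifier also reads *advice registers* $\mathrm{yes}_{i,\tau}$ and $\mathrm{no}_{i,k,j}$, which it never alters.

**Algorithm 2** AMPLIFY

Each stage $i=1,\dots,L$ has the following actions. Each action updates all working registers $j$ simultaneously.

- *Play $\tau$*, for each $\tau$ allowed by the constraint of stage $i$:
$$\alpha(j)\leftarrow\Bigl(1-\frac1i\Bigr)\alpha(\pi_\tau j)+\frac1i\,\alpha(\mathrm{yes}_{i,\tau})-\frac hi\,[\tau\text{ catches }j].$$
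- *Jump $k$*, for $1\le k\le|\mathcal X|+K$:
$$\alpha(j)\leftarrow\bigl(\alpha(\mathrm{no}_{i,k,j})-h\bigr)/i.$$

A final stage has two actions, both of which reset the working registers to $0$. One writes $\delta h+\frac1{|\mathcal X|}\sum_v\alpha(v,\bot)$ to the output register. The other writes $0$ there.

To describe the advice, define for a variable $v$ and a partial valuation $\rho$
$$D^v=\{(v,\sigma):\sigma\text{ arbitrary, including }\bot\},\qquad D^\rho=\{(v,\sigma):\rho(v)\text{ is defined},\ \sigma\notin\{\bot,\rho(v)\}\}.$$
Given a refutation, line $0$ is *current* initially. Line $r$ becomes current at the stage of round $r$ that is devoted to its constraint. Let $D_{i,1},\dots,D_{i,|\mathcal X|+K}$ list, possibly with repetitions, all the sets $D^v$ and the sets $D^\rho$ for $\rho\in I_r$, where $r$ is the line current after stage $i$.

There are two kinds of valid advice, both at height $h$.

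- **(Y)** For some solution $\xi$, register $\mathrm{yes}_{i,\tau}$ holds $[\tau\text{ is a restriction of }\xi]$. All no-registers hold $0$.
- **(N)** For some chain refutation of length $R$ and width $K$, register $\mathrm{no}_{i,k,j}$ holds $[j\notin D_{i,k}]$. All yes-registers hold $0$.

**Proposition 3** *Start AMPLIFY from a one-vector frontier with valid advice. Then every stage has a frontier of size at most $|\mathcal X|+K$, and the final stage has a one-vector frontier. The output is $(1+\delta)h$ in case (Y) and $0$ in case (N).*

**Proof.** Before the final stage only working registers change. After stage $i$, rescale them as $\beta=i\alpha/h$. Stage $1$ ignores their old contents, so we may start from $\beta=0$. Playing $\tau$ at stage $i$ gives
$$\beta'(j)=\beta(\pi_\tau j)+\alpha(\mathrm{yes}_{i,\tau})/h-[\tau\text{ catches }j].$$

*Case (Y).* Let $\beta_i$ be the result of playing the restriction of $\xi$ at each of the first $i$ stages. The registers $\dagger$, $(v,\bot)$ and $(v,\xi(v))$ are never caught, and they are mapped among themselves. So $\beta_i$ equals $i$ on them. By induction $i-1\le\beta_i(j)\le i$ for every $j$, because a register caught at stage $i$ receives $\beta_{i-1}(\dagger)+1-1=i-1$, and any other register receives a previous entry plus one.

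Any other play applied to $\beta_{i-1}$ has all entries at most $i-1$. A jump has all entries equal to $-1$. Hence $\{\beta_i\}$ is a frontier. After stage $L$ we have $\alpha(v,\bot)=h$ for all $v$, so the output is $(1+\delta)h$.

*Case (N).* Jump $k$ produces $-\mathbf 1_{D_{i,k}}$. We show that these vectors form a frontier. The initial vector $0$ is $-\mathbf 1_{D^\rho}$ for the empty valuation $\rho$. Playing $\tau$ on $-\mathbf 1_D$ gives a vector at most $-\mathbf 1_{D'}$, provided that every $j\in D'$ is caught or has $\pi_\tau j\in D$. We find such a $D'$ in the list for stage $i$. There are three cases.

1. $D=D^v$. Take $D'=D^v$.
2. $D=D^\rho$, and $\rho(v)\ne\tau(v)$ for some common variable $v$. Take $D'=D^v$. Each uncaught $(v,\sigma)$ is sent to $(v,\tau(v))\in D^\rho$.
3. $D=D^\rho$, and $\rho$ agrees with $\tau$. Let $\rho'$ be the restriction of $\rho\cup\tau$ to the variables of the line current after this stage. It satisfies that line: either the line is unchanged, or requirement 3 applies. Take $D'=D^{\rho'}$, and let $(v,\sigma)\in D'$. If $v$ is in the scope of $\tau$, then $(v,\sigma)$ is caught. Otherwise it is fixed by $\pi_\tau$ and lies in $D^\rho$.

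Since $I_R=\emptyset$, only the sets $D^v$ remain after stage $L$. For each of them, the average of $\alpha(v',\bot)$ over $v'\in\mathcal X$ is $-h/(L|\mathcal X|)=-\delta h$. So the output is $0$.

In both cases, the images of the frontier under the final stage differ only in the output register. They therefore have a largest member. ■

The two possible outputs differ by more than the height of the advice. This does not contradict the non-expansiveness of backups, since satisfiable and unsatisfiable systems give different programs. The extra $\delta h$ is earned by the search.

## 5 Hard POMDPs

To iterate HA we need a sequence of secrets, each of which determines the advice for amplifying the next. We construct such a sequence (Section 5.1) and the required refutations (Section 5.2). We then assemble a program (Section 5.3), make it stationary (Section 5.4), and derive the lower bound (Section 5.5).

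### 5.1 A Chain of Keys

Let $n=w^2$ be a large perfect square. Put $\nu=n\lceil\log_2q\rceil$, $m=3\nu$ and $q'=\lfloor q/2\rfloor$. Since $q\ge n^2B$ and $m=O(n\log n)$, we have $q'>2B(m+1)$.

A *key* is a vector $x\in\mathbb Z_q^n$, which we also view as a string $\mathrm{bits}(x)$ of $\nu$ bits. Tables and extensions of $x$ refer to this string. A bit string $\mu$ is encrypted as $\mathrm{Enc}_x(\mu)=(M,Mx+e+q'\mu)$, with a fresh uniform matrix $M$ and fresh noise $e$ drawn from $\chi$. Decryption with $x$ is always correct.

Choose independent uniform keys $x_0,\dots,x_\Lambda$ and a uniform bit $\mu$. For each *level* $\ell=1,\dots,\Lambda$, choose uniform $M_\ell\in\mathbb Z_q^{m\times n}$, $W_\ell\in\{0,1\}^{\nu\times m}$ and $s_\ell\in\mathbb Z_q^n$. The *public data* consist of:

1. $\mathrm{Enc}_{x_{\ell-1}}(x_\ell,s_\ell,W_\ell)$, for each $\ell$.
2. A *lock* for each $\ell$, namely
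$$M_\ell,\qquad M'_\ell=W_\ell M_\ell,\qquad y_\ell=M_\ell s_\ell+e_\ell,\qquad y'_\ell=M'_\ell s_\ell+e'_\ell+q'\,\mathrm{bits}(x_\ell),$$
with fresh noise $e_\ell,e'_\ell$.
3. $\mathrm{Enc}_{x_\Lambda}(\mu)$.

A lock is a ciphertext in the dual scheme of [Gentry *et al.*, 2008].

**Proposition 4** *Assume subexponential LWE, and let $\Lambda=2^{o(n^\theta)}$ be efficiently computable. Given the public data, an algorithm running in time $2^{o(n^\theta)}$ guesses $\mu$ with probability at most $1/2+o(1)$.*

**Proof.** We replace the public data by uniform data, level by level. Suppose that the levels before $\ell$ have been replaced.

Then $x_{\ell-1}$ occurs only as the key in item 1 of level $\ell$. By LWE, we may replace that ciphertext by a uniform one.

Now $W_\ell$ occurs only through $M'_\ell$. The hash family $a\mapsto a^{\top}M_\ell$ on $\{0,1\}^m$ is universal, because $q$ is prime. By the leftover hash lemma [Håstad *et al.*, 1999], $(M_\ell,M'_\ell)$ is within statistical distance $\nu\sqrt{q^n/2^m}\le\nu2^{-\nu}$ of uniform. Replace it by a uniform pair.

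The secret $s_\ell$ occurs only in $(y_\ell,y'_\ell)$, so by LWE these too may be replaced by uniform vectors.

After level $\Lambda$, one more use of LWE replaces item 3, and nothing depends on $\mu$. Each of the $2\Lambda+1$ uses of LWE involves $\mathrm{poly}(n)$ samples, and all the other data can be generated in time $\Lambda\,\mathrm{poly}(n)$. A distinguisher that embeds its challenge at a uniformly random one of these steps shows that the total advantage is at most $(2\Lambda+1)2^{-n^\theta}+\Lambda\nu2^{-\nu}=o(1)$. ■

### 5.2 Constraints for a Table Entry

Fix a level, drop its index, and fix $(z,\sigma)\in\mathbb F^d\times\mathbb F$. We write a constraint system, using only public data, for the claim $\tilde x(z)=\sigma$.

Split each $a\in\mathbb Z_q^n$ into blocks $a^1,\dots,a^w\in\mathbb Z_q^w$. The variables are

- $X_{j,a}\in\mathbb Z_q$, for $1\le j\le w$ and $a\in\mathbb Z_q^w$;
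- $Y_1,\dots,Y_\nu\in\{0,1\}$;
- $Z_0,\dots,Z_\nu\in\mathbb F$.

For $a\in\mathbb Z_q^n$ write $X[a]=\sum_jX_{j,a^j}$. In the constraints below, $M_i$ and $M'_t$ are matrix rows, (1)–(3) are modulo $q$, and (4)–(5) are in $\mathbb F$.

1. $X_{j,a}+X_{j,a'}=X_{j,a+a'}$, for all $j,a,a'$.
2. $X[M_i]-y_i\in[-B,B]$, for $1\le i\le m$.
3. $X[M'_t]+q'Y_t-y'_t\in[-B,B]$, for $1\le t\le\nu$.
4. $Z_0=0$, and $Z_t=Z_{t-1}+\phi_t(z)Y_t$ for $1\le t\le\nu$.
5. $Z_\nu=\sigma$.

Let $\xi$ give $X_{j,a}$ the value $\langle a,s^j\rangle$, give $Y_t$ the $t$-th bit of $x$, and give $Z_t$ the value forced by (4). Then $\xi$ satisfies (1)–(4). It satisfies (5) exactly when the claim is true.

**Proposition 5** *If the claim is false, the system has a chain refutation of length $R=\nu(w+m(w+1)+2)+2$ and width $K=2pq^{2w}$. Given $(x,s,W)$ and the lock, the variables and constraint of each line can be listed, and membership in the line tested, in time polynomial in $n$, $d$ and $\log p$.*

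**Proof.** The *deviation* of a variable is its value minus its value under $\xi$. The first line uses $Z_0=0$ and asserts that $Z_0$ has deviation zero. For $t=1,\dots,\nu$, we pass from this assertion about $Z_{t-1}$ to the same assertion about $Z_t$.

The intermediate lines keep the assertion about $Z_{t-1}$. They also keep a list of at most $2w$ of the $X$-variables, with repetitions allowed. They assert that the deviations of the list sum to an element of $[-2Bk,2Bk]$ modulo $q$, where $k$ counts the rows of $M$ used so far for this $t$.

First, use (1) with $a=a'=0$ to put $X_{1,0},\dots,X_{w,0}$ on the list, one per line. Each has deviation zero.

Next, take in turn each row $i$ with $W_{ti}=1$. Use (2) to append the $w$ variables of $X[M_i]$. Their deviations sum to an element of $[-2B,2B]$, because $\xi$ also satisfies (2). Then, for each block $j$, use (1) to replace the two listed variables $X_{j,a}$ and $X_{j,a'}$ by $X_{j,a+a'}$. This leaves the total deviation unchanged, because $\xi$ also satisfies (1).

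When all these rows have been used, the list consists of the variables of $X[M'_t]$, since $M'_t=\sum_iW_{ti}M_i$. Constraint (3) now implies that $q'(Y_t-\xi(Y_t))$ lies within $2B(m+1)<q'$ of zero modulo $q$. Hence $Y_t=\xi(Y_t)$. The next line asserts only that $Y_t$ and $Z_{t-1}$ have deviation zero. One use of (4) then gives the assertion about $Z_t$.

At the end we have $Z_\nu=\tilde x(z)\ne\sigma$, and (5) gives a line with no valuations. There are at most $R$ steps, and we pad to exactly $R$. The bounds on width and time follow from the description. ■

### 5.3 The Program

The numbers $|\mathcal X|$, $J$ and $R$ do not depend on $p$ or $d$, and
$$1/\delta=RJ|\mathcal X|=2^{O(\sqrt n\log n)}.$$

Consider an advice bit for the system of $(z,\sigma)$ at level $\ell$. It can be computed from $x_{\ell-1}$, the public data of that level and the name of the register, as follows. Decrypt $(x_\ell,s_\ell,W_\ell)$ and test the claim. Then use $\xi$ for advice (Y), or Proposition 5 for advice (N). In the list $D_{i,k}$, let the first $|\mathcal X|$ indices name variables and the others name valuations of the current line's variables. An index that names no member of the line repeats a fixed $D^v$.

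As long as $d\le n$ and $p\le2^n$, this takes time $\mathrm{poly}(n)$. So each advice bit is computed from $x_{\ell-1}$ by a circuit with exactly $G=\mathrm{poly}(n)$ NAND gates, after padding. The circuit can be constructed from public information. The same holds for computing $\mu$ from $x_\Lambda$.

Take $d=\lceil\log_2(\nu+G)\rceil=O(\log n)$ and a prime $p$ between $8dG/\delta$ and $16dG/\delta$. For large $n$ these meet the bounds just assumed. Then $(1-\eta)^G\ge1-\delta/4$, and so
$$\lambda:=(1-\eta)^G(1+\delta)\ge1+\delta/2.$$
Put $h_\ell=\lambda^{\ell-\Lambda}$. The hint $u$ is a table of $x_0$ at height $h_0$, with all other registers zero.

Level $\ell$ of the program starts with a table of $x_{\ell-1}$ at height $h_{\ell-1}$. For each $(z,\sigma)$ in turn it does two things.

1. It fills the advice registers at height $(1-\eta)^Gh_{\ell-1}$, by Proposition 2.
2. It runs AMPLIFY on the system of $(z,\sigma)$, with output in entry $(z,\sigma)$ of a second table.

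By Proposition 3, the second table becomes a table of $x_\ell$ at height $h_\ell$. The two tables then exchange roles, and all other registers are reused. After level $\Lambda$, Proposition 2 writes $\mu$ at height $(1-\eta)^G\ge3/4$ into a register $s^*$ that no earlier stage alters.

The program depends only on the public data. Only its input $u$ is secret.

Since $p=2^{O(\sqrt n\log n)}$ and $d=O(\log n)$, a single number $N=2^{\Theta(\sqrt n\log^2n)}$, independent of $\Lambda$, bounds all of the following:

- the number of registers and the number of actions per stage;
- the number of stages in a level or in the final evaluation;
- the frontier sizes on input $u$;
- the number $1/\delta$.

Given $c\in(0,1)$, fix an integer $C>2/c$ and put $\Lambda=N^C$. Let $T-1$ be the length of the program, so that $N^C\le T\le3N^{C+1}$. For large $n$,
$$\log_2(1/h_0)\ \ge\ \Lambda\delta/2\ \ge\ N^{C-1}/2\ \ge\ T^{1-c},\tag{6}$$
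because $(C+1)(1-c)<C-1$. All numbers in the program are rationals of $\mathrm{poly}(T)$ bits, and it can be written down in time $\mathrm{poly}(T)$.

### 5.4 Removing Time Dependence

Putting a clock in the state is not enough, since we need small sets on the whole belief simplex and at every horizon. Instead we make every out-of-order action sequence dominated.

Take a program of length $T-1$, where $T\ge2$, with input $u\in[0,1]^S$. Fix $\gamma\in[1-1/T,1]$, and put $\vartheta=\gamma(1-1/T)$ and $Q=6T^2$. The stationary blind POMDP $\mathcal M(u)$ has the states $S$, clock states $o_0,\dots,o_{T-1}$ and the sink. Its actions are as follows.

- *Stop* pays $u$ on $S$, pays $Q$ at $o_0$, and pays $0$ at the other clock states. It leads to the sink.
- There is an action $(i,a)$ for each action $a=(r,P)$ of stage $i$. At $s\in S$ it pays $\vartheta^ir(s)-\gamma^iQ/T$. It moves from $s$ to $o_{i-1}$ with probability $1/T$, and otherwise follows $P$. At clock states it pays $0$. It moves $o_i$ to $o_{i-1}$ and the other clock states to the sink.

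Below, $\Gamma_i$ refers to the program.

**Proposition 6** *Suppose that the program has frontiers of size at most $k$ on input $u$. Then every $V_t$ of $\mathcal M(u)$, including $V_\infty$ if $\gamma<1$, has a $0$-parsimonious set of size at most $kT$. For $t\ge T$ we have $V_t=V_T$, and for $s\in S$,*
$$V_T(s)=\max_{0\le i<T}\ \max_{\alpha\in\Gamma_i}\vartheta^i\alpha(s).$$

**Proof.** For $\alpha\in\Gamma_i$, let the *lift* $\alpha^{(i)}$ equal $\vartheta^i\alpha$ on $S$, $\gamma^iQ$ at $o_i$, and $0$ at the other clock states. Backing up any vector through Stop gives $u^{(0)}\ge0$. Backing up $\alpha^{(i-1)}$ through $(i,a)$ gives $(r+P\alpha)^{(i)}$, since the penalty $\gamma^iQ/T$ cancels the contribution of $o_{i-1}$. In particular, each $\alpha^{(i)}$ is a $t$-step policy vector for every $t>i$.

Now back up through $(i,a)$ either the zero vector or a lift $\alpha^{(i')}$ with $i'\ne i-1$. Such a vector vanishes at $o_{i-1}$, so the result vanishes on all clock states. Entries of program vectors are at most $T$, and $\gamma^i\ge1/e$. So on $S$ the result is at most $1+T-Q/(eT)\le0$. It is therefore dominated by $u^{(0)}$.

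By induction on $t$, the lifts of the frontiers of the stages $i\le\min(t,T)-1$ dominate all $t$-step policy vectors. Here the frontier of stage $0$ is $\{u\}$. This set does not change once $t\ge T$. If $\gamma<1$, then $V_\infty=\lim_tV_t=V_T$, and the lifts are infinite-horizon policy vectors too. ■

### 5.5 The Lower Bound

**Theorem 2** *Assume subexponential LWE, and fix $c\in(0,1)$. Consider stationary blind POMDPs, given with a start state $s^*$ and a horizon $T$ in unary, such that:*

1. *there are at most $T^2$ states and $T^2$ actions, and rewards have absolute value at most $6T^2$;*
2. *for every $t$, the function $V_t$ has a $2^{-T^{1-c}}$-parsimonious set of size at most $T^2$.*

*No randomized polynomial-time algorithm distinguishes $V_T(s^*)=0$ from $V_T(s^*)\ge1/10$ on these inputs with success probability $2/3$. This holds for $\gamma=1$. It also holds for $\gamma=1-1/T$, with condition 2 extended to $t=\infty$ and with $V_\infty$ in place of $V_T$.*

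**Proof.** Given the public data, build the program of Section 5.3 and form $\mathcal M(0)$. This takes time $\mathrm{poly}(T)$ and needs no secret. There are at most $N+T+1$ states and $NT+1$ actions, and $T\ge N^3$. So condition 1 holds.

Compare $\mathcal M(0)$ with $\mathcal M(u)$, where $u$ is the hint. They differ only in the reward of Stop, by amounts in $[0,h_0]$, and Stop leads to the sink. So the vector of any action sequence in $\mathcal M(0)$ is at most its vector in $\mathcal M(u)$, and is smaller by at most $h_0$ in each entry.

By Proposition 6, for each $t$ some $NT\le T^2$ action sequences attain $V_t$ in $\mathcal M(u)$ at all beliefs. Their vectors in $\mathcal M(0)$ therefore form an $h_0$-parsimonious set. By (6), condition 2 holds.

The register $s^*$ is zero before the last stage. Thus Proposition 6 gives $V_T(s^*)=\vartheta^{T-1}(1-\eta)^G\mu$ in $\mathcal M(u)$, where $\vartheta^{T-1}\ge e^{-2}$. There are two cases in $\mathcal M(0)$.

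- If $\mu=0$, the value is at most $0$, and Stop attains $0$.
- If $\mu=1$, the value is at least $\frac34e^{-2}-h_0\ge1/10$ for large $n$.

Proposition 6, applied to input $0$ with the trivial frontiers $\Gamma_i$, also gives $V_\infty=V_T$ in $\mathcal M(0)$ when $\gamma<1$.

A polynomial-time distinguisher would thus guess $\mu$ with probability $2/3$ in time
$$\mathrm{poly}(T)=2^{O(\sqrt n\log^2n)}=2^{o(n^\theta)}.$$
This contradicts Proposition 4. ■

The same proof excludes time $2^{(\log T)^{\theta'}}$ for every $\theta'<2\theta$. It also shows that the hard instance is within $h_0$ of $\mathcal M(u)$, which exact value iteration solves in polynomial time.

**Corollary 1** *Assume subexponential LWE, and fix $c\in(0,1)$. No randomized algorithm, given a blind POMDP, a start state, $T$ and $\Delta$, returns with probability at least $2/3$ an action sequence with loss at most $\Delta$, in expected time polynomial in the input size, $T$, $1/\Delta$ and $k(\Delta2^{-T^{1-c}})$. The same holds with $k(\Delta/P)$, for any polynomial $P$ in the input size and $T$.*

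**Proof.** Take $\Delta=1/20$ and the instances built for Theorem 2 with constant $c/2$. For large $T$, both precisions exceed $2^{-T^{1-c/2}}$, so the corresponding value of $k$ is at most $T^2$.

Run the algorithm a constant number of times, cutting off each run at a large multiple of its expected-time bound. Evaluate the returned sequences exactly. If $V_T(s^*)=0$, none has positive value. If $V_T(s^*)\ge1/10$, one has positive value with probability at least $2/3$. This contradicts Theorem 2. ■

Under the assumption, then, any polynomial-time pruning rule that meets the error bound must sometimes keep superpolynomially more vectors than the true value functions require. This includes EVA's rule. Restricting attention to reachable beliefs, as in the Dynamic Disjunctive Beliefs method of [Varakantham *et al.*, 2007], does not avoid the lower bound. Our small sets are valid on the whole simplex, and the hardness concerns a single start state.

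## 6 Related Work

The closest complexity results concern exact updates. [Littman *et al.*, 1995] show that a single update is intractable for general POMDPs, and that it is efficient when the $Q$-functions have few vectors. [Cassandra *et al.*, 1997] give the same kind of guarantee for incremental pruning and list a tunable-precision version as future work. Pruning with a tolerance appears in [Feng and Hansen, 2001] and [Varakantham *et al.*, 2007]. The output-sensitive formulation of their goal used here is ours.

The approximation lower bounds of [Lusena *et al.*, 2001] come with no promise that the value functions are small. Positive results use other structure, such as a small cover of the reachable beliefs [Hsu *et al.*, 2007] or informative observations [Golowich *et al.*, 2022]. For large MDPs accessed through a simulator, a compact representation of the optimal values is known not to suffice for query-efficient planning [Weisz *et al.*, 2021]. In our setting the whole model is explicit, and exact compactness does suffice.

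Several tools are borrowed. Algorithm 1 is Clarkson's method; see also [Brönnimann and Goodrich, 1995]. Multilinear extensions and their restrictions to curves come from probabilistically checkable proofs [Babai *et al.*, 1991; Arora *et al.*, 1998]. Chaining keys to avoid a circular-security assumption follows [Gentry, 2009].

Short proofs that a ciphertext has only one decryption were used to obtain hardness by [Krajíček and Pudlák, 1998] and [Bonet *et al.*, 2000], and with LWE by [Arteche *et al.*, 2024]. Related recent uses of LWE are [Del Pia, 2026] and [Vardi, 2026]. Chain refutations are nonadaptive strategies in the pebble game of [Atserias and Dalmau, 2008]. Variables that summarize a block are also a known device in proof complexity; see [Cavalar *et al.*, 2026].

The contribution here is height amplification. It turns solutions and refutations into dominating vectors, and it regenerates them inside the value function at geometrically growing scales.

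## 7 Summary

With a fixed number of observations, exact POMDP planning is polynomial in the size of the parsimonious sets. We asked how accurate an approximate representation must be for this guarantee to survive. Precision $\Delta2^{-T}$ is enough. Under subexponential LWE, precision $\Delta2^{-T^{1-c}}$ is not enough for any $c>0$, even with a single observation. So although pruning errors add up only linearly, output-sensitive planning needs nearly exponential precision.

The lower bound is conditional. It uses growing numbers of states and actions, and it does not exclude all quasi-polynomial running times. Whether inverse-polynomial precision suffices for a quasi-polynomial algorithm remains open.

## References

[Arora *et al.*, 1998] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *JACM*, 45(3), 1998.

[Arteche *et al.*, 2024] N. Arteche, G. Carenini, and M. Gray. Quantum automating TC⁰-Frege is LWE-hard. In *CCC*, 2024.

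[Atserias and Dalmau, 2008] A. Atserias and V. Dalmau. A combinatorial characterization of resolution width. *JCSS*, 74(3), 2008.

[Babai *et al.*, 1991] L. Babai, L. Fortnow, L. Levin, and M. Szegedy. Checking computations in polylogarithmic time. In *STOC*, 1991.

[Blumer *et al.*, 1989] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *JACM*, 36(4), 1989.

[Bonet *et al.*, 2000] M. L. Bonet, T. Pitassi, and R. Raz. On interpolation and automatization for Frege systems. *SIAM J. Comput.*, 29(6), 2000.

[Brönnimann and Goodrich, 1995] H. Brönnimann and M. Goodrich. Almost optimal set covers in finite VC-dimension. *Discrete Comput. Geom.*, 14, 1995.

[Cassandra *et al.*, 1997] A. Cassandra, M. Littman, and N. Zhang. Incremental pruning: A simple, fast, exact method for partially observable Markov decision processes. In *UAI*, 1997.

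[Cavalar *et al.*, 2026] B. Cavalar, S. de Rezende, M. Gray, and R. Santhanam. ETH-hardness of learning monotone circuits and approximating their size. arXiv:2607.12331, 2026.

[Clarkson, 1993] K. Clarkson. Algorithms for polytope covering and approximation. In *WADS*, 1993.

[Del Pia, 2026] A. Del Pia. 0/1 integer programming over polytopes of Chvátal rank one is as hard as lattice problems. arXiv:2610.10911, 2026.

[Feng and Hansen, 2001] Z. Feng and E. Hansen. Approximate planning for factored POMDPs. In *ECP*, 2001.

[Gentry, 2009] C. Gentry. Fully homomorphic encryption using ideal lattices. In *STOC*, 2009.

[Gentry *et al.*, 2008] C. Gentry, C. Peikert, and V. Vaikuntanathan. Trapdoors for hard lattices and new cryptographic constructions. In *STOC*, 2008.

[Golowich *et al.*, 2022] N. Golowich, A. Moitra, and D. Rohatgi. Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735, 2022.

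[Håstad *et al.*, 1999] J. Håstad, R. Impagliazzo, L. Levin, and M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Comput.*, 28(4), 1999.

[Hsu *et al.*, 2007] D. Hsu, W. S. Lee, and N. Rong. What makes some POMDP problems easy to approximate? In *NIPS*, 2007.

[Krajíček and Pudlák, 1998] J. Krajíček and P. Pudlák. Some consequences of cryptographical conjectures for S¹₂ and EF. *Information and Computation*, 140(1), 1998.

[Littman *et al.*, 1995] M. Littman, A. Cassandra, and L. Kaelbling. Efficient dynamic-programming updates in partially observable Markov decision processes. Technical Report CS-95-19, Brown University, 1995.

[Lusena *et al.*, 2001] C. Lusena, J. Goldsmith, and M. Mundhenk. Nonapproximability results for partially observable Markov decision processes. *JAIR*, 14, 2001.

[Papadimitriou and Tsitsiklis, 1987] C. Papadimitriou and J. Tsitsiklis. The complexity of Markov decision processes. *Math. Oper. Res.*, 12(3), 1987.

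[Regev, 2009] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *JACM*, 56(6), 2009.

[Varakantham *et al.*, 2007] P. Varakantham, R. Maheswaran, T. Gupta, and M. Tambe. Towards efficient computation of error bounded solutions in POMDPs: Expected value approximation and dynamic disjunctive beliefs. In *IJCAI*, 2007.

[Vardi, 2026] G. Vardi. Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514, 2026.

[Weisz *et al.*, 2021] G. Weisz, P. Amortila, and C. Szepesvári. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. In *ALT*, 2021.
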